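# A short proof of the risk expansions for active learning in misspecified generalized linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner has to assess its current fit, and the value of one more label, from data that do not follow the test distribution. For misspecified generalized linear models, Bach proposed an estimator of each quantity, with biases stated to be $O(n^{-2})$ and $O(n^{-3})$. In this paper, we derive both expansions from a single first-order formula for the effect of deleting observations. The Hessian is treated as part of the estimator, so that the deletion effects cancel on average and no expansion of the estimator's bias or variance is needed. The original statements need repairs, which we justify by counterexamples. In particular, the weights need three moments rather than two, and a coefficient $n+1$ must be $n-1$.

## 1 Introduction

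Active learning chooses which inputs to label. When the model is misspecified, this choice affects the limit of the estimator as well as its variance. Bach [1] accounts for both effects with two criteria. The first, $\widehat G$, estimates the generalization error and extends the information criteria of [2, 3, 4]. The second, $\widehat H$, estimates the change in that error due to the next observation. The main results of [1], its Propositions 2 and 3, bound the biases of these criteria.

The proofs in [1] expand around a population parameter. For $\widehat H$, more than a dozen terms must be computed and matched, and we know of no other proof. The calculations also stop at remainders $n^{-3/2}$ and $n^{-5/2}$, short of the stated rates. Our aims are (1) to reach the stated rates by one short argument and (2) to make their hypotheses precise.

The argument is as follows. A fit computed without some observations is independent of them, so testing it on them has no bias. We expand this exact identity to first order around the fit on the whole sample. Deleting one point gives $\widehat G$, and deleting two gives $\widehat H$.

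The link between deletion and information criteria is due to Stone [5], and our argument for $\widehat G$ is a quantitative form of his. Importance-weighted cross-validation is studied in [6], corrections by influence functions in [7], and the bias of cross-validation in [8]. Deterministic expansions of deleted estimators appear in [9, 10, 11]. We also use standard devices: stacked estimating equations [12], localization by convexity [13] and truncation [14]. Our contribution is to apply deletion jointly to the parameter and the Hessian, and to pairs of observations. This reduces $\widehat H$ to the derivative of one bilinear form.

**Scope** The statements of [1] are false as printed (Section 5). We prove them with three changes.

- The stated rates are obtained under third moments. Second moments give one power of $n$ less.
- Expectations are first taken on an explicit event of probability $1-O(n^{-2})$, since outside it the estimator may not exist. Section 4.4 removes this restriction for penalized estimators, under conditions given there.
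- The formula for $\widehat H$ is corrected, and the side claim that its coefficients $\beta_i$ are positive is dropped.

We do not treat the extension to dependent sampling in Section 4.4 of [1].

Sections 2 and 3 give the setting and Section 4 the results. The proof of the two expansions is in Appendices A to C and uses no result from the references.

## 2 Generalized linear models

An observation is $z=(x,y)$, with $x$ in a compact set $K\subset\mathbb R^d$. Its loss is
$$\ell(z,\theta)=\psi(\theta^\top x)-\operatorname{tr}\big(\theta^\top xT(y)^\top\big),$$
where $T(y)\in\mathbb R^k$ and $\psi$ are the sufficient statistic and the log-partition function of an exponential family. The parameter $\theta$, viewed as a vector, ranges over a convex set $\Theta\subset\mathbb R^{d\times k}$. For $\theta\in\Theta$ and $x\in K$, the point $\theta^\top x$ is interior to the domain of $\psi$.

**Regularity** We take the family to be minimal, so that $\nabla^2\psi\succ0$; otherwise the inverse Hessians in [1] do not exist. For softmax regression, this means using coordinates on the natural parameters that sum to zero. Let $e(y)=1+|T(y)|$. The loss is smooth and convex in $\theta$. On compact subsets of $\Theta$, both $\ell$ and $\nabla\ell$ are $O(e(y))$, and each higher derivative is $O(1)$.

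**Model specification** The test distribution $p_0(x)p_0(y|x)$ need not belong to the model. The generalization error is $L^u(\theta)=E_{p_0}\ell(z,\theta)$.

## 3 Active learning set-up

The observations $z_1,\dots,z_{n+1}$ are independent, and $z_i$ has law $q_i(x)p_0(y|x)$, with $q_i>0$ on $K$. Observation $i$ has weight $w_i=w_i(x_i)\ge0$. Write $\ell_i=\ell(z_i,\cdot)$. For a fixed $\lambda\ge0$, the estimator $\hat\theta_n$ minimizes
$$F(\theta)=\frac1n\sum_{i=1}^n w_i\ell_i(\theta)+\frac{\lambda}{2n}|\theta|^2$$
over $\Theta$. As in [1], $\hat\theta_{n+1}$ is the result of one Newton step for $nF+w_{n+1}\ell_{n+1}$, started at $\hat\theta_n$.

**Changes of measure** Let $v(\cdot)=w_{n+1}(\cdot)$ be the weight function of the new point. For $i\le n$, put
$$u_i=\frac{p_0(x_i)}{q_i(x_i)},\qquad r_i=\frac{q_{n+1}(x_i)}{q_i(x_i)},\qquad s_i=v(x_i)\,r_i,\qquad t_i=v(x_i)^2r_i .$$
In [1], $u_i$ and $s_i$ are written $w_i^u$ and $w_i^w$.

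**Derivatives** We write
$$g_i=\nabla\ell_i(\hat\theta_n),\quad h_i=\nabla^2\ell_i(\hat\theta_n),\quad \hat J=\nabla^2F(\hat\theta_n),\quad \hat T=\nabla^3F(\hat\theta_n),\quad \tilde g_i=\hat J^{-1}g_i .$$
Our $\hat J$ includes the term $(\lambda/n)\mathrm{Id}$. The proofs in [1] omit the penalty, in which case the two definitions agree.

## 4 Asymptotic expansions

Let $\theta_n$ minimize $\frac1n\sum_{i\le n}E[w_i\ell_i(\theta)]$, and let $J_n$ be the Hessian of this function at $\theta_n$. We assume the following, uniformly for large $n$.

**(A1)** The points $\theta_n$ stay in a compact subset of the interior of $\Theta$, and $J_n\succeq c\,\mathrm{Id}$ for some $c>0$.

**(A2)** For some $p\in[2,3]$, the moments $E[e(y)^p|x]$, $Ew_i^p$ ($i\le n+1$), $Eu_i^p$ and $Es_i^p$ ($i\le n$) are bounded.

Assumption (A1) is the nondegeneracy used tacitly in [1]. It holds if $w_nq_n$ converges uniformly, as assumed there, and the limiting objective has a nondegenerate interior minimum. We do not need this convergence.

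The condition on $s_i$ follows from that on $u_i$ whenever $vq_{n+1}=O(p_0)$. This covers both weighting schemes in the algorithms of [1]. For results on $\widehat G$ alone, take $v=0$.

Define
$$\xi_i=(1+w_i+u_i+s_i+\sqrt{t_i})\,e(y_i)\quad(i\le n),\qquad \xi_{n+1}=w_{n+1}e(y_{n+1}),\qquad \bar\xi=\frac1n\sum_{i\le n}\xi_i .$$
Since $r^{p/2}\le r+r^p$, we have $Et_i^{p/2}\le Ew_{n+1}^p+Es_i^p$. Hence the $E\xi_i^p$ are bounded. Let $M=1+\sup E\xi_i$, and let $\varepsilon\in(0,1]$ be a sufficiently small constant. We work on the event
$$\Omega=\Big\{\bar\xi\le M,\quad \max_{i\le n+1}\xi_i\le\varepsilon n,\quad |\nabla F(\theta_n)|\le\varepsilon,\quad |\nabla^2F(\theta_n)-J_n|\le\varepsilon\Big\}.$$

### 4.1 Effect of deleting observations

We regard the pair $\hat S=(\hat\theta_n,\hat J)$ as the estimator. To first order, deleting observation $i$ moves it by
$$\delta_i=\frac1n\Big(w_i\tilde g_i,\ \ \hat J-w_ih_i+w_i\hat T[\tilde g_i]\Big).\tag{1}$$
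Fix $m\in\{1,2\}$. Let $I$ range over the ordered $m$-tuples of distinct indices in $\{1,\dots,n\}$. Write $\operatorname{ave}_I$ for the average over these tuples, and $\delta_I=\sum_{i\in I}\delta_i$.

**Proposition 1** *Assume (A1) and (A2). Then $P(\Omega^c)=O(n^{1-p})$, and on $\Omega$ the estimator $\hat\theta_n$ exists and is unique.*

*Let $\Phi_I(S)$ be a smooth function of $S=(\theta,J)$ that depends on the data only through $(z_i)_{i\in I}$. Suppose that its mean $\Phi(S)=E\Phi_I(S)$ is the same for all $I$. Suppose also that $\Phi_I$ and its first two derivatives are $O\big(\prod_{i\in I}(\xi_i+\xi_i^2/n)\big)$ on compact subsets of $\operatorname{int}\Theta\times\{J\succ0\}$. Then*
$$\widehat\Phi=\operatorname{ave}_I\big\{\Phi_I(\hat S)+D\Phi_I(\hat S)[\delta_I]\big\}\tag{2}$$
*satisfies $E\big[1_\Omega\big(\widehat\Phi-\Phi(\hat S)\big)\big]=O(n^{1-p})$.*

### 4.2 Expected generalization performance

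The case $m=1$ gives the first criterion. Here and in Proposition 3, $p=3$ gives the rate stated in [1].

**Proposition 2** *Assume (A1) and (A2), and let*
$$\widehat G=\frac1n\sum_{i=1}^nu_i\ell_i(\hat\theta_n)+\frac1{n^2}\sum_{i=1}^nu_iw_i\,g_i^\top\hat J^{-1}g_i .$$
*Then $E\big[1_\Omega\big(\widehat G-L^u(\hat\theta_n)\big)\big]=O(n^{1-p})$.*

### 4.3 Expected performance gain

The case $m=2$ gives the second criterion. With sums over $i\le n$, put
$$A=\frac1n\sum u_i\tilde g_i,\qquad B=\frac1n\sum u_iw_ih_i\tilde g_i,\qquad C=\frac1n\sum u_iw_i\tilde g_i\tilde g_i^\top,\qquad \hat J^u=\frac1n\sum u_ih_i .$$

**Proposition 3** *Assume (A1) and (A2), and let $\widehat H=n^{-3}\sum_{j=1}^n(s_j\alpha_j+t_j\beta_j)$, where*
$$\begin{aligned}
\alpha_j={}&-(n-1)g_j^\top A+u_jg_j^\top\tilde g_j-\big(2\tilde g_j^\top B+\operatorname{tr}(h_jC)-\hat T[\tilde g_j,C]\big)\\
&-w_j\big(2\tilde g_j^\top h_jA+\tilde g_j^\top\hat J^u\tilde g_j-\hat T[A,\tilde g_j,\tilde g_j]\big),\\
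\beta_j={}&A^\top h_j\tilde g_j+\tfrac12\tilde g_j^\top\hat J^u\tilde g_j .
\end{aligned}$$
*Then $E\big[1_\Omega\big(\widehat H-\{L^u(\hat\theta_{n+1})-L^u(\hat\theta_n)\}\big)\big]=O(n^{-p})$.*

This is the criterion displayed at the end of Appendix B of [1], with $n-1$ in place of $n+1$. Equations (5) and (6) of [1] differ from that display by further misprints, such as missing powers of $n$.

The gain is estimated by $-\widehat H$. The statement in [1] has the opposite sign, but its algorithms minimize $\widehat H$, in agreement with ours. If $w_i=u_i$ and $\lambda=0$, then $A=0$ and all $\beta_j$ are nonnegative.

### 4.4 Unrestricted expectations

A positive penalty makes the estimator well defined on $\Omega^c$ too.

**Proposition 4** *Assume (A1) and (A2), with $\lambda>0$ and $\Theta$ closed. Project the Newton iterate onto $\Theta$ if it falls outside.*

*(a) If $\Theta$ is compact, then $E\widehat G=EL^u(\hat\theta_n)+O(n^{1-p})$.*

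*(b) Suppose that the moments in (A2) are bounded for every finite $p$. Suppose also that $\Theta$ is compact, or that $\psi$ and its first three derivatives have polynomial growth on $\mathbb R^k$. Then*
$$E\widehat G=EL^u(\hat\theta_n)+O(n^{-2}),\qquad E\widehat H=EL^u(\hat\theta_{n+1})-EL^u(\hat\theta_n)+O(n^{-3}).$$

Part (b) covers unconstrained logistic, softmax and least-squares regression. We do not claim that its moment condition is minimal.

## 5 Counterexamples

**Existence of the estimator** In unpenalized logistic regression with noisy labels, the sample is linearly separable with positive probability for every $n$. There is then no minimizer. Some device, such as $\Omega$ or a penalty, is needed for the expectations to have a meaning.

In the next two examples, $K=[1,2]$, $p_0(x)=1$, $\ell(z,\theta)=\frac12\theta^2x^2-\theta xy$ and $\lambda=0$.

**Fewer than three moments do not suffice** Let $y=x\sigma$, where $\sigma$ is an independent uniform sign. Fix $\nu\in(\frac12,1)$, and take $q_i(x)\propto(x-1+1/i)^\nu$ and $w_i=u_i$. These densities are smooth and positive on $K$, and $w_iq_i=p_0$. The moments $Eu_i^p$ are bounded whenever $\nu(p-1)<1$. In particular, the hypotheses of Proposition 2 of [1] hold. Moreover, $u_i=O(i^\nu)$ and $Eu_i^3\asymp i^{2\nu-1}$.

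Let $\omega_i=u_ix_i^2$, with mean $\mu=7/3$ and sample average $\bar\omega$. Put $\pi_i=\omega_i/(n\bar\omega)$ and $P_l=\sum_i\pi_i^l$. Then
$$\hat\theta_n=\sum_i\pi_i\sigma_i,\qquad L^u(\theta)=\tfrac12\mu\theta^2,\qquad \widehat G=-\tfrac12\bar\omega\hat\theta_n^2+\bar\omega\sum_i\pi_i^2(\hat\theta_n-\sigma_i)^2 .$$
Averaging over the signs gives
$$E[L^u(\hat\theta_n)-\widehat G]=E\big[\bar\omega(2P_3-P_2^2)-\tfrac12(\bar\omega-\mu)P_2\big].$$
By Cauchy–Schwarz, $P_2^2\le P_3$. For $j\ne i$, $\pi_i$ decreases with $\omega_j$, so $E[(\omega_j-\mu)\pi_i^2]\le0$. Summing over $i$ and $j$ gives $E[(\bar\omega-\mu)P_2]\le E[\bar\omega P_3]$. Applying Jensen's inequality conditionally on $\omega_i$, we obtain
$$E[L^u(\hat\theta_n)-\widehat G]\ \ge\ \tfrac12E[\bar\omega P_3]\ \ge\ \frac1{2n}\sum_iE\frac{\omega_i^3}{(\omega_i+n\mu)^2}\ \asymp\ n^{2\nu-3}.$$
Thus no $p<3$ guarantees the rate $n^{-2}$. Letting $\nu\uparrow1$ shows that the exponent in Proposition 2 is also optimal for $p=2$.

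Restricting to $\Omega$ does not change this. With $v=0$, the $\xi_i$ are $O(n^\nu)$ and have bounded variances. Bernstein's inequality then makes $P(\Omega^c)$ exponentially small in $n^{1-\nu}$, while the integrand is $O(n^\nu)$.

**The coefficient $n-1$ and the sign of $\beta_j$** Let $y=x^2$, $q_i=p_0$ for all $i$, $w_i=x_i^{-2}$ for $i\le n$, and $v=1$. Then $\hat\theta_n$ is the sample mean of the $x_i$, and $\hat J=1$. Almost surely, $\hat\theta_n\to3/2$, $A\to-1/4$ and $\hat J^u\to7/3$. All quantities are bounded, and $P(\Omega^c)$ is exponentially small.

Replacing $n-1$ by $n+1$ changes $\widehat H$ by $-2A^2/n^2$. By Proposition 3, the resulting bias is asymptotic to $-1/(8n^2)$. The slip can also be seen directly. The terms $C_{13}$ and $C_{14}$ in Appendix B.2 of [1] vanish here, because $\hat J$ is constant. Their estimates in [1] omit a centering, and each is asymptotic to $-A^2/n$.

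Finally, with $d_j=3/2-x_j$, we have $\beta_j=x_j^4d_j(\frac76d_j-\frac14)+o(1)$ uniformly in $j$. The leading term is negative for $0<d_j<3/14$, so a positive fraction of the $\beta_j$ are negative.

## 6 Conclusion

Both criteria of [1] are first-order expansions of exact cross-validation identities. Once the Hessian is included in the estimator, they follow from the same formula, which also identifies the moments needed for the stated rates. The argument relies on independence. With adaptive sampling, a deleted observation still influences the later inputs, and a further idea would be needed.

## A Proof of Proposition 1

Throughout, $n$ is large, and the constants in $O(\cdot)$ are deterministic and independent of $n$ and of the indices. Put
$$\tau_I=\frac1n\sum_{i\in I}\xi_i\ \ge\ \frac1n,\qquad R=\frac1{n^3}\sum_{i\le n}\xi_i^3\ \ge\ \frac1{n^2}.$$
On $\Omega$ we have $\bar\xi\le M$ and $\xi_i^3\le n^{3-p}\xi_i^p$. Therefore
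$$\operatorname{ave}_I\Big\{\tau_I^2\prod_{i\in I}\xi_i\Big\}=O(R)\ \text{ on }\Omega,\qquad E[1_\Omega R]=O(n^{1-p}).\tag{3}$$
In particular, errors that are $O(R)$ on $\Omega$ may be discarded.

### A.1 The deleted estimators

Let
$$F_I(\theta)=\frac1{n-m}\sum_{j\le n,\ j\notin I}w_j\ell_j(\theta)+\frac\lambda{2n}|\theta|^2 .$$
Fix a compact neighborhood $N\subset\operatorname{int}\Theta$ of the compact set in (A1). When $\bar\xi\le M$, the derivatives of $F$ and $F_I$ up to order four are bounded on $N$ by a constant $\Lambda\ge c$. Moreover,
$$F_I=F+\frac1n\sum_{i\in I}(F-w_i\ell_i)+O(\tau_I^2)\tag{4}$$
on $N$, together with these derivatives. The constants do not depend on $\varepsilon$.

Choose $\rho\le c/(4\Lambda)$ so that the balls of radius $2\rho$ about the $\theta_n$ lie in $N$. Let $\mathcal B$ be the closed ball of radius $\rho$ about $\theta_n$. On $\Omega$, Eq. (4) shows that $\nabla F_I(\theta_n)$ and $\nabla^2F_I(\theta_n)-J_n$ are $O(\varepsilon)$. For small $\varepsilon$, it follows that
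$$|\nabla F_I(\theta_n)|<c\rho/4,\qquad \nabla^2F_I\succeq\tfrac c2\,\mathrm{Id}\ \text{ on }\mathcal B .$$
Thus $F_I$ is larger on the boundary of $\mathcal B$ than at its center. By convexity, it has a unique minimizer $\hat\theta_I$, which is interior to $\mathcal B$. The same holds for $F$. So on $\Omega$, both $\hat S$ and $\hat S_I=(\hat\theta_I,\nabla^2F_I(\hat\theta_I))$ lie in the convex set
$$\mathcal S=\mathcal B\times\{J:\ \tfrac c2\,\mathrm{Id}\preceq J\preceq\Lambda\,\mathrm{Id}\}.$$

Still on $\Omega$, strong convexity gives $|\hat\theta_I-\hat\theta_n|\le\frac2c|\nabla F_I(\hat\theta_n)|=O(\tau_I)$. By Eq. (4) and Taylor's formula,
$$\begin{aligned}
0=\nabla F_I(\hat\theta_I)&=\hat J(\hat\theta_I-\hat\theta_n)-\frac1n\sum_{i\in I}w_ig_i+O(\tau_I^2),\\
\nabla^2F_I(\hat\theta_I)&=\hat J+\hat T[\hat\theta_I-\hat\theta_n]+\frac1n\sum_{i\in I}(\hat J-w_ih_i)+O(\tau_I^2).
\end{aligned}$$
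We also have $\sum_{i\le n}w_ig_i=-\lambda\hat\theta_n$ and $\sum_{i\le n}(\hat J-w_ih_i)=\lambda\,\mathrm{Id}$. Comparing with Eq. (1) gives
$$\hat S_I-\hat S=\delta_I+O(\tau_I^2)=O(\tau_I),\qquad \operatorname{ave}_I\delta_I=O(n^{-2}).\tag{5}$$

### A.2 The exceptional event

Let $X_1,\dots,X_n$ be independent centered real variables with bounded $p$-th moments. Write $X_i=Y_i+Z_i$, where $Y_i$ and $Z_i$ are the centered versions of $X_i1_{|X_i|\le n}$ and $X_i1_{|X_i|>n}$. Their averages satisfy
$$E\bar Y^4\le n^{-4}\Big(\sum EY_i^4+3\big(\sum EY_i^2\big)^2\Big)=O(n^{1-p}),\qquad E\bar Z^2=O(n^{1-p}).$$
If $|\bar X|>b>0$, then $\bar X^2\le16\bar Y^4/b^2+4\bar Z^2$, since one of $|\bar Y|,|\bar Z|$ is at least $|\bar X|/2$. Hence $E[\bar X^21_{|\bar X|>b}]=O(n^{1-p})$.

Apply this to the centered coordinates of $\bar\xi$, $\nabla F(\theta_n)$ and $\nabla^2F(\theta_n)-J_n$. The first has mean at most $M-1$, and the other two have means $O(1/n)$. Markov's inequality also gives $P(\max_i\xi_i>\varepsilon n)=O(n^{1-p})$. Thus $P(\Omega^c)=O(n^{1-p})$, and
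$$E[\bar\xi^{\,2}1_{\Omega^c}]\le M^2P(\Omega^c)+E[\bar\xi^{\,2}1_{\bar\xi>M}]=O(n^{1-p}).\tag{6}$$

### A.3 Averaging over deletions

Define $\hat S_I$ for every sample: it is the pair $(\hat\theta_I,\nabla^2F_I(\hat\theta_I))$ if this exists and lies in $\mathcal S$, and a fixed point of $\mathcal S$ otherwise. Then $\hat S_I$ is independent of $(z_i)_{i\in I}$. Consequently
$$U=\operatorname{ave}_I\,(\Phi_I-\Phi)(\hat S_I)\qquad\text{satisfies}\qquad EU=0 .$$
By independence and (A2), $\Phi$ and its first two derivatives are $O(1)$ on $\mathcal S$.

We have $\xi_i+\xi_i^2/n\le2\xi_i+\xi_i'$, where $\xi_i'=\xi_i^21_{\xi_i>n}/n$ has mean $O(n^{1-p})$. Factors with distinct indices are independent, so $|U|$ is at most $O(\bar\xi^{\,2})$ plus a nonnegative variable of mean $O(n^{1-p})$. Eq. (6) now gives
$$E[1_\Omega U]=-E[1_{\Omega^c}U]=O(n^{1-p}).$$

On $\Omega$ we have $\xi_i^2/n\le\xi_i$. Taylor's formula at $\hat S$, with Eqs. (3) and (5), yields
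$$U=\widehat\Phi-\Phi(\hat S)-D\Phi(\hat S)[\operatorname{ave}_I\delta_I]+O(R)=\widehat\Phi-\Phi(\hat S)+O(R).$$
Taking expectations on $\Omega$ finishes the proof. ∎

## B Proof of Proposition 2

Apply Proposition 1 with $m=1$ and $\Phi_i(\theta,J)=u_i\ell_i(\theta)$. Then $\Phi=L^u$ and $D\Phi_i(\hat S)[\delta_i]=u_iw_ig_i^\top\tilde g_i/n$, so $\widehat\Phi=\widehat G$. ∎

On $\Omega$, removing $(\lambda/n)\mathrm{Id}$ from $\hat J$ changes $\widehat G$ by $O(R)$. Proposition 2 therefore holds with either definition of $\hat J$.

## C Proof of Proposition 3

### C.1 The gain as a mean over pairs

For $S=(\theta,J)$, with all derivatives taken at $\theta$, define
$$\begin{aligned}
a_{ij}&=u_is_j\,\nabla\ell_i^\top J^{-1}\nabla\ell_j,\\
b_{ij}&=u_it_j\big(\nabla\ell_i^\top J^{-1}\nabla^2\ell_j\,J^{-1}\nabla\ell_j+\tfrac12\nabla\ell_j^\top J^{-1}\nabla^2\ell_i\,J^{-1}\nabla\ell_j\big),
\end{aligned}$$
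and $\Phi_{ij}=a_{ij}-b_{ij}/n$. Together with their derivatives, $a_{ij}=O(\xi_i\xi_j)$ and $b_{ij}=O(\xi_i\xi_j^2)$.

Let $\gamma(S)$ be the expression $\Phi_{ij}$ with $(u_i\ell_i,\ \ell_j,\ s_j,\ t_j)$ replaced by $(L^u,\ \ell_{n+1},\ w_{n+1},\ w_{n+1}^2)$. For $i\neq j$, independence and a change of measure give $E\Phi_{ij}(S)=E\gamma(S)$. Call this mean $\Phi(S)$. Proposition 1 applies with $m=2$.

On $\Omega$, dropping the index $n+1$ from $w$, $g$, $h$ and $\xi$, the Newton step is
$$\hat\theta_{n+1}-\hat\theta_n=-(n\hat J+wh)^{-1}wg=-\frac wn\hat J^{-1}g+\frac{w^2}{n^2}\hat J^{-1}h\hat J^{-1}g+O(\xi^3/n^3).$$
Its length is $O(\xi/n)$, which is at most $\rho$ for small $\varepsilon$. Expanding $L^u$ to second order gives
$$n\{L^u(\hat\theta_n)-L^u(\hat\theta_{n+1})\}=\gamma(\hat S)+O(\xi^3/n^2).$$
The remainder has expectation $O(n^{1-p})$ on $\Omega$.

Condition on values of $z_1,\dots,z_n$ that satisfy the constraints in $\Omega$. Then $\gamma(\hat S)-\Phi(\hat S)$ has mean zero. On $\{\xi>\varepsilon n\}$ it is $O(\xi^2/n)$, so this event contributes $O(n^{1-p})$ to the mean. Therefore
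$$nE\big[1_\Omega\{L^u(\hat\theta_n)-L^u(\hat\theta_{n+1})\}\big]=E[1_\Omega\Phi(\hat S)]+O(n^{1-p}).$$
By Proposition 1, it remains to check that $\widehat\Phi=-n\widehat H+O(R)$ on $\Omega$.

### C.2 Computation of the criterion

Evaluate everything at $\hat S$. The term $n^{-1}Db_{ij}[\delta_i+\delta_j]$ is $O(\tau_{ij}^2\xi_i\xi_j)$, so its average is $O(R)$ by Eq. (3). For $a_{ij}$, the product rule and Eq. (1) give
$$n\,Da_{ij}[\delta_l]=u_is_jw_l\big(\tilde g_l^\top h_i\tilde g_j+\tilde g_i^\top h_j\tilde g_l+\tilde g_i^\top h_l\tilde g_j-\hat T[\tilde g_l,\tilde g_i,\tilde g_j]\big)-a_{ij}.$$
Adding the cases $l=i$ and $l=j$, we get $n\,Da_{ij}[\delta_i+\delta_j]=u_is_j(\kappa_{ij}+\kappa_{ji})-2a_{ij}$, where
$$\kappa_{ij}=w_i\big(2\tilde g_i^\top h_i\tilde g_j+\tilde g_i^\top h_j\tilde g_i-\hat T[\tilde g_i,\tilde g_i,\tilde g_j]\big).$$

Put $f_{ij}=u_is_j(\kappa_{ij}+\kappa_{ji})-b_{ij}$, which is $O(\xi_i\xi_j(\xi_i+\xi_j))$. Then Eq. (2) reads
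$$\begin{aligned}
\widehat\Phi&=\frac1{n^2(n-1)}\sum_{i\ne j}\big\{(n-2)a_{ij}+f_{ij}\big\}+O(R)\\
&=\frac1{n^3}\Big\{(n-1)\sum_{i,j}a_{ij}-n\sum_ja_{jj}+\sum_{i,j}f_{ij}\Big\}+O(R).
\end{aligned}$$
In the second line, each off-diagonal coefficient has changed by $O(n^{-4})$, and $n^{-3}\sum_j(f_{jj}-a_{jj})$ has been added. Both changes are $O(R)$, since $\bar\xi\le M$.

Finally, $a_{jj}=s_ju_jg_j^\top\tilde g_j$, and the definitions of $A$, $B$, $C$ and $\hat J^u$ give
$$\begin{aligned}
\frac1n\sum_ia_{ij}&=s_jg_j^\top A, &\qquad \frac1n\sum_iu_i\kappa_{ij}&=2\tilde g_j^\top B+\operatorname{tr}(h_jC)-\hat T[\tilde g_j,C],\\
\frac1n\sum_ib_{ij}&=t_j\beta_j, &\qquad \frac1n\sum_iu_i\kappa_{ji}&=w_j\big(2\tilde g_j^\top h_jA+\tilde g_j^\top\hat J^u\tilde g_j-\hat T[A,\tilde g_j,\tilde g_j]\big).
\end{aligned}$$
Hence $\widehat\Phi=-n^{-2}\sum_j(s_j\alpha_j+t_j\beta_j)+O(R)=-n\widehat H+O(R)$. ∎

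## D Proof of Proposition 4

Only the contribution of $\Omega^c$ has to be bounded. Since $F$ is $(\lambda/n)$-strongly convex, every sample satisfies
$$|\hat J^{-1}|\le n/\lambda,\qquad |\hat\theta_n-\theta_n|\le(2n/\lambda)\,|\nabla F(\theta_n)|.\tag{7}$$

**Part (a)** Let $V_j=\min(w_j,b)\nabla^2\ell_j(\theta_n)$. Since $E(w_j-b)_+\le Ew_j^2/b$, a large constant $b$ ensures that $\frac1n\sum_jEV_j\succeq\frac c2\mathrm{Id}$. Let $\mathcal E_i$ be the event that $\frac1n\sum_{j\ne i}V_j\succeq\frac c4\mathrm{Id}$ fails. This event is independent of $z_i$. Its probability is exponentially small in $n$, by Hoeffding's inequality applied to the bounded entries of the $V_j$.

By compactness and $\nabla^2\psi\succ0$, there is $c'>0$ with $h_j\succeq c'\nabla^2\ell_j(\theta_n)$ for all $j$. With Eq. (7), this gives $|\hat J^{-1}|=O(1+n1_{\mathcal E_i})$ for every $i$. Thus
$$|\widehat G-L^u(\hat\theta_n)|=O\Big(\bar\xi^{\,2}+\frac1n\sum_{i\le n}\xi_i^21_{\mathcal E_i}\Big).$$
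The first term is handled by Eq. (6), and the second has exponentially small mean.

**Part (b)** By Eq. (7) and the growth assumption, or by compactness, $\widehat G$, $\widehat H$, $L^u(\hat\theta_n)$ and $L^u(\hat\theta_{n+1})$ are bounded by a fixed polynomial in $\sum_{i\le n+1}\xi_i$. Their second moments therefore grow at most polynomially in $n$.

The Marcinkiewicz–Zygmund inequality gives $E|\bar X|^p=O(n^{-p/2})$ for an average of independent centered variables with bounded $p$-th moments, $p\ge2$. Using it and Markov's inequality for every $p$ shows that $P(\Omega^c)$ decays faster than any power of $n$. By Cauchy–Schwarz, so does the contribution of $\Omega^c$. Propositions 2 and 3 with $p=3$ complete the proof. ∎
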